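# High-Dimensional Regression with Estimated Importance Weights: Exact Minimax Risk and Minimal Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Imori and Ing (2025) showed that the importance-weighted orthogonal greedy algorithm (IWOGA), stopped by the high-dimensional importance-weighted information criterion (HDIWIC), keeps its convergence rate when the weights are replaced by sufficiently accurate estimates. We determine the exact cost of estimating the weights when the inputs are isotropic Gaussian with unknown means. Suppose there are $p$ covariates, $n$ responses, $N_1$ training inputs and $N_2$ test inputs, and put $\lambda=p/N_1+p/N_2$. The minimax prediction error is asymptotically equal, constant included, to that with known weights and only $ne^{-\lambda}$ responses. IWOGA + HDIWIC with plug-in weights attains this bound as its penalty decreases to an explicit critical value, below which it loses a polynomial factor. The minimax formula holds for $\lambda=o(\log n/\log\log n)$ and fails beyond this order, where signed weights do better.

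## 1 Introduction

Under covariate shift, training and test inputs follow different distributions but share the conditional law of the response. If the working model is misspecified, its best-fitting parameter moves with the input distribution. The usual remedy is to weight the training sample by the density ratio (Shimodaira, 2000). This ratio is seldom known. In fixed dimension that does little harm, and estimated weights can even outperform the true ones (Hirano et al., 2003).

For sparse high-dimensional regression, Imori and Ing (2025) introduced IWOGA and HDIWIC, extending the method of Ing (2020). Cao, Imori and Ing (2025) proved that the combination adapts to unknown sparsity when its penalty constant is large enough. They obtained the same rate with estimated weights under accuracy conditions, for which their example is Gaussian inputs. They give no lower bound, so three questions remain. In which dimensions can the weights be estimated without losing the rate? What does estimating them cost? How large must the penalty be?

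This paper answers these questions for a Gaussian mean shift. When $p$ is comparable to the number of inputs, the plug-in weights are inconsistent: their logarithm has an error of variance about $\lambda$, which multiplies their second moment by $e^\lambda$. One might hope to avoid this loss by shrinking the weights or by modelling the response. Our main result is that no method recovers any part of it in the minimax sense, however small the fixed bound on the shift.

The closest earlier results concern a scalar mean. Adil and Błasiok (2025) obtain squared error $O(p/n)$ with Gaussian plug-in weights, a bound that does not vanish when $p\asymp n$. Su et al. (2023) show that estimated logistic weights, after debiasing, retain their classical advantage when $n\gtrsim p^{3/2}$. For $p\asymp n$ and linear responses, Yadlowsky (2022) and Jiang et al. (2022) find variance inflation for particular estimators. We know of no earlier bound that identifies the exact inflation for all estimators.

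Several ideas are borrowed. Without shift, exact sparse minimax constants go back to Donoho and Johnstone (1994); see Su and Candès (2016) for Gaussian designs. Minimal penalties were studied by Birgé and Massart (2007), and penalties of the form $k\log(p/k)$ by Abramovich et al. (2006). Tying the regression function to the unknown weights in a lower bound follows Robins and Ritov (1997).

Section 2.1 sets up the problem. Section 2.2 gives the lower bound and the exact performance of IWOGA + HDIWIC. Section 3 shows where the exponential law ends. The proofs are in Section 4.

## 2 Exact convergence rate of IWOGA + HDIWIC

### 2.1 Framework of IWOGA with estimated weights: notation and assumptions

Let $x\in\mathbb R^p$, $p=p_n$, and let $\alpha+\beta^\top x$ be the best linear predictor of $y$ under the test distribution. In both domains write $\varepsilon=y-\alpha-\beta^\top x$. This residual includes the misspecification error, so $E[\varepsilon\mid x]$ need not vanish. Let $w$ be the ratio of the test input density to the training input density.

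We observe independent training inputs $x_1,\dots,x_{N_1}$, responses $y_1,\dots,y_n$ for the first $n$ of them, and $N_2$ independent test inputs. The modified conditional prediction error of an estimator $(\hat\alpha,\hat\beta)$ is
$$\mathcal L=E_n\big[\{\hat\alpha-\alpha+(\hat\beta-\beta)^\top x^{te}\}^2\big],$$
where $E_n$ integrates over a new test input. Fix $\rho,\sigma,\xi,C_\xi>0$ and $C_0\ge3$.

**(C1)** $\log p/\log n\to\omega\in(1/2,\infty)$, $N_1\ge n$, and $n=O(N_2)$.

**(C2)** $x^{tr}\sim N(\mu^{tr},I_p)$ and $x^{te}\sim N(\mu^{te},I_p)$, where $\|\mu^{te}\|_\infty\le1$ and $\theta=\mu^{te}-\mu^{tr}$ satisfies $\|\theta\|_2\le\rho$.

**(C3)** Under the test distribution, $E\varepsilon^2=\sigma^2$, $E[w(x)\varepsilon^2]\le e^{\rho^2}\sigma^2$, and $Ee^{|\varepsilon|/\sigma}\le C_0$.

**(C4)** $|\alpha|\le1$, and $\|\beta_J\|_1\le C_\xi\|\beta_J\|_2^{2\xi/(2\xi+1)}$ for every $J\subset\{1,\dots,p\}$.

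Let $\mathcal P_n$ be the class of models satisfying (C2)–(C4). Since $Ew(x^{te})=e^{\|\theta\|_2^2}$, the middle condition in (C3) is automatic when $\varepsilon^2$ is uncorrelated with $w$. Condition (C4) is the sparsity condition of Cao et al. (2025). For these models, the rate in their Theorems 2.2 and 2.3 is $c_n^{2\kappa}$, where
$$c_n=\Big(\frac{\log p}{n}\Big)^{1/2},\qquad \kappa=\frac{1+2\xi}{2+2\xi}\in\Big(\frac12,1\Big).$$
Define
$$\lambda_n=\frac p{N_1}+\frac p{N_2},\qquad V_n=\sigma^2e^{\rho^2+\lambda_n},\qquad L_n=\log\frac{p}{n^{1-\kappa}},$$
$$t_n=\Big(\frac{2V_nL_n}{n}\Big)^{1/2},\qquad r_n=(C_\xi t_n)^{2\kappa}.\tag{2.1}$$

Let $\bar x^{tr}$ and $\bar x^{te}$ be the means of all training and all test inputs, and put $\hat\theta=\bar x^{te}-\bar x^{tr}$. The plug-in density ratio is
$$\hat w(x)=\exp\{\hat\theta^\top(x-\bar x^{tr})-\|\hat\theta\|_2^2/2\}.$$
The weights $\hat w_1,\dots,\hat w_n$ are proportional to $\min\{\hat w(x_t),b_n\}$ and have average one. Any $b_n\ge n^{1/4}$ is allowed, including the choice of Cao et al. (2025).

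IWOGA starts from $\hat J_0=\emptyset$. At each step it adds the covariate having the largest absolute weighted correlation with the current residual, and refits by weighted least squares with an intercept. Let $\hat\sigma^2(J)$ be the weighted mean squared residual of model $J$. The stopping time $\hat k$ minimizes
$$\mathrm{HDIWIC}(\hat J_k)=\{1+s_a(k+1)c_n^2\}\,\hat\sigma^2(\hat J_k)\tag{2.2}$$
over $1\le k\le K_n$. We take $K_n=\lfloor e^{-\lambda_n/2}/(c_n\log n)\rfloor$, which for bounded $\lambda_n$ is a logarithmic factor below the cap in Cao et al. (2025).

### 2.2 Main results

We begin with a bound for all estimators, whether or not they use weights.

**Theorem 2.1.** *Assume (C1) and $\lambda_n=o(\log n/\log\log n)$. For every $\epsilon>0$,*
$$\inf_{(\hat\alpha,\hat\beta)}\ \sup_{\mathcal P_n}P\{\mathcal L>(1-\epsilon)r_n\}\to1.$$
*If both input means are known, the same statement holds with $\lambda_n$ replaced by $0$ in (2.1).*

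Say that a procedure has *worst-case error* $a_n$ if, for every $\epsilon>0$,
$$\sup_{\mathcal P_n}P\{\mathcal L>(1+\epsilon)a_n\}\to0,\qquad \sup_{\mathcal P_n}P\{\mathcal L>(1-\epsilon)a_n\}\to1.$$
The critical penalty is
$$s_n^*=2e^{\rho^2+\lambda_n}L_n/\log p.$$

**Theorem 2.2.** *Assume (C1), $\lambda_n=o(\log n)$, and $s_a/s_n^*\to s\in(0,\infty)$.*

*(i) If $s>1$, IWOGA + HDIWIC has worst-case error $s^\kappa r_n$.*

*(ii) If $s<1$, there is $c>0$ such that $\sup_{\mathcal P_n}P(\mathcal L>n^cr_n)\to1$.*

Letting $s\downarrow1$ slowly shows that, in the range of Theorem 2.1, the minimax error is
$$r_n=\left\{\frac{2C_\xi^2\sigma^2\,e^{\rho^2+p/N_1+p/N_2}\log(p/n^{1-\kappa})}{n}\right\}^{\kappa}.$$
With known means one can simulate inputs until $\lambda_n\to0$, so the minimax error is then $e^{-\kappa\lambda_n}r_n$. Not knowing the weights is therefore equivalent to dividing the number of responses by $e^{\lambda_n}$. For $p=n=N_1=N_2$, the divisor is $e^2\approx7.4$ for every $\rho>0$.

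It also follows that the rate $c_n^{2\kappa}$ is attainable uniformly over $\mathcal P_n$ if and only if $p=O(\min\{N_1,N_2\})$. Indeed, if $\lambda_n$ diverges along a subsequence, supply extra inputs until it diverges slowly and apply Theorem 2.1.

The critical penalty depends on $\xi$. The smallest choice that is safe for every $\xi$ is asymptotically $s_a=2e^{\rho^2+\lambda_n}$, and it loses the factor $\{\omega/(\omega-1+\kappa)\}^\kappa$. This loss can be removed by replacing (2.2) with
$$\Big\{1+\frac{2se^{\rho^2+\lambda_n}}n\sum_{i=1}^k\log\frac pi\Big\}\hat\sigma^2(\hat J_k).\tag{2.3}$$

**Theorem 2.3.** *Assume (C1) and $\lambda_n=o(\log n)$, and fix $s>1$. IWOGA stopped by (2.3), which uses none of $\xi$, $C_\xi$ and $\sigma$, has worst-case error $s^\kappa r_n$.*

## 3 Convergence rate of extrapolated weighting

The restriction on $\lambda_n$ in Theorem 2.1 is sharp in order. For larger $\lambda_n$, one can use the flattened weights $\hat w^z$ of Shimodaira (2000) at several small values of $z$ and extrapolate to $z=1$. This resembles the extrapolation step of Cook and Stefanski (1994), and it produces signed weights.

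**Theorem 3.1.** *Assume (C1), $\lambda_n=O(\log n)$, and $\lambda_n\log\log n/\log n\to\infty$. There is an estimator satisfying*
$$\mathcal L\le c_n^{2\kappa}e^{o(\lambda_n)}$$
*with probability tending to one, uniformly over $\mathcal P_n$.*

Thus, for $\log n/\log\log n\ll\lambda_n\ll\log n$, the error in Theorem 2.2(i) can be reduced by the factor $e^{(\kappa-o(1))\lambda_n}$. We leave open the boundary $\lambda_n\asymp\log n/\log\log n$, the case $\xi=0$, and unknown covariance matrices.

## 4 Proofs of Theorems 2.1–2.3 and 3.1

Throughout, (C1) holds and $\lambda_n=O(\log n)$. Constants $C,c>0$ do not depend on $n$ or on the model. "With high probability" (w.h.p.) means with probability tending to one, uniformly over $\mathcal P_n$ or, in Section 4.2, under the prior. The letters $Z,Z_1,Z_2,\dots$ denote independent standard normal variables. When $\lambda_n=o(\log n)$,
$$t_n=n^{-1/2+o(1)},\qquad m_n:=r_n/t_n^2=n^{1-\kappa+o(1)},\qquad K_n=n^{1/2-o(1)},\qquad K_nt_n\to0.$$
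The Gaussian Poincaré, logarithmic Sobolev and concentration inequalities used below can be found in Boucheron et al. (2013).

### 4.1 Some basic lemmas

**Lemma 4.1.** *Under (C4), $\|\beta\|_1\le C$ and $\#\{j:|\beta_j|>t\}\le Ct^{2\kappa-2}$ for all $t>0$. If $\|\beta_J\|_\infty\le t$, then*
$$\|\beta_J\|_2^2\le t\|\beta_J\|_1\le(C_\xi t)^{2\kappa}.$$
*A vector with $m$ entries equal to $t$ and the rest zero satisfies the sparsity condition whenever $mt^2\le(C_\xi t)^{2\kappa}$.*

*Proof.* Insert $\|\beta_J\|_2^2\le t\|\beta_J\|_1$ into (C4) and solve for $\|\beta_J\|_1$. This gives the display. It also bounds the number of coefficients with modulus in $(t,2t]$ by $Ct^{2\kappa-2}$, and we sum over dyadic intervals. The first claim follows from (C4) and $\|\beta\|_2\le\|\beta\|_1$. The last follows by substitution. ∎

Put $a=1-1/N_1$. For $0\le z\le2$, define
$$\mu_z=\mu^{tr}+z\theta,\qquad \hat\mu_z=\bar x^{tr}+az\hat\theta,\qquad v_z(x)=\exp\{z\hat\theta^\top(x-\bar x^{tr})-az^2\|\hat\theta\|_2^2/2\}.$$
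Let $Q_z$ and $\hat Q_z$ denote expectation over $(x,y)$ when $x\sim N(\mu_z,I)$ and $x\sim N(\hat\mu_z,aI)$, respectively, with the common conditional law of $y$. Then $Q_1$ is the test law. By Cauchy–Schwarz, every fixed moment of $\varepsilon$ and $y$ under $Q_z$ is bounded.

Given $(\bar x^{tr},\bar x^{te})$, each labelled pair has law $\hat Q_0$. For $z\le1$,
$$\hat Q_0[v_zh]=\hat Q_zh,\qquad \hat Q_0[v_z^2h]=e^{az^2\|\hat\theta\|_2^2}\hat Q_{2z}h.\tag{4.1}$$
Since $\hat\theta\sim N(\theta,\lambda_nI/p)$,
$$\|\hat\theta\|_2^2=\|\theta\|_2^2+\lambda_n+o_p(1),\qquad \|\hat\theta\|_\infty\le\rho+1\quad\text{w.h.p.}\tag{4.2}$$

Although $\hat\mu_z$ may be inconsistent, $\hat Q_z$ integrates each fixed function accurately.

**Lemma 4.2.** *If $h(x,y)$ is nonrandom and $Q_zh^4\le C$, then*
$$E(\hat Q_zh-Q_zh)^2+E\big\|\hat Q_z[h(x-\hat\mu_z)]-Q_z[h(x-\mu_z)]\big\|_2^2\le C(1+\lambda_n)/n.$$

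*Proof.* Let $F(\nu)=E_\nu h$, where $x\sim N(\nu,aI)$ under $E_\nu$. Bessel's inequality for Hermite polynomials gives
$$\sum_{j\ge0}\frac{a^j}{j!}\|\nabla^jF(\nu)\|_F^2\le E_\nu h^2.\tag{4.3}$$
The two random quantities in the lemma are $F(\hat\mu_z)$ and $a\nabla F(\hat\mu_z)$. Here $\hat\mu_z\sim N(\mu_{az},\varsigma^2I)$ with $\varsigma^2\le C(1/N_1+1/N_2)$.

Let $a'=a+\varsigma^2$, and let $\tilde Q$ correspond to $x\sim N(\mu_{az},a'I)$. By the Poincaré inequality and (4.3), both quantities have total variance at most $C\varsigma^2\tilde Qh^2$. Their means are $\tilde Qh$ and $(a/a')\tilde Q[h(x-\mu_{az})]$. Finally,
$$\chi^2(\tilde Q\|Q_z)=\{1-(a'-1)^2\}^{-p/2}\exp\Big\{\frac{\|\mu_{az}-\mu_z\|_2^2}{2-a'}\Big\}-1\le\frac{C(1+\lambda_n)}n.$$
Use this bound and Cauchy–Schwarz to compare the two expectations of $h$, $h^2$, and $h\,u^\top(x-\mu_z)$ for unit vectors $u$. As $|a/a'-1|+\|\mu_{az}-\mu_z\|_2\le C/n$, the result follows. ∎

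Write $\mathbb P_n$ for the average over the labelled pairs. For a given $z$, put $\tilde x_j=x_j-\hat\mu_{z,j}$ for the $j$th centred coordinate, and $\tilde x_0=1$.

**Lemma 4.3.** *Let $0\le z\le1$ and $z^2\lambda_n=o(\log n)$. Consider the functions $g=v_z^ih\tilde x_j\tilde x_l$, where $i\in\{1,2\}$, $h\in\{1,\varepsilon,\varepsilon^2,y\}$ and $0\le j,l\le p$. There is an event $\mathcal A$ of probability $1-O(1/n)$ on which all these functions are bounded by $n^{1/4}$ at the labelled pairs, and such that*
$$P\big(\mathcal A,\ \hat Q_0g^2\le U,\ |\mathbb P_ng-\hat Q_0g|>u\big)\le2\exp\Big\{-(1-o(1))\frac{nu^2}{2U}\Big\}$$
*uniformly in $g$, $U\ge c$, and $n^{-2/3}\le u\le n^{-1/3}$.*

*Proof.* For fixed $q\ge1$,
$$Ev_z(x_1)^q=E\exp\{a(q^2-q)z^2\|\hat\theta\|_2^2/2\}=n^{o(1)}.$$
Hence $E|g(x_1,y_1)|^q\le n^{o(1)}$ by Hölder's inequality. Let $\mathcal A$ be the event that, for all $g$ and $t\le n$,
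$$|g(x_t,y_t)|\le n^{1/4},\qquad \hat Q_0[|g|1\{|g|>n^{1/4}\}]\le1/n.$$
There are polynomially many functions, so Markov's inequality with large $q$ gives $P(\mathcal A^c)=O(1/n)$.

We use the following case of Theorem 1 of Chen et al. (2015). If centred jointly Gaussian vectors $X_1,\dots,X_n$ have joint covariance at most $a^{-1}$ times its block diagonal part, then
$$E\prod_tF_t(X_t)\le\prod_t\{EF_t(X_t)^{1/a}\}^a\qquad\text{for }F_t\ge0.$$
Given the two sample means, $(x_t-\bar x^{tr})_{t\le n}$ has covariance $(I_n-N_1^{-1}\mathbf 1\mathbf 1^\top)\otimes I_p\preceq I$, with diagonal blocks $aI_p$. The inequality therefore applies. It extends to functions of $(x_t,y_t)$ by integrating out the responses and using Jensen's inequality.

Apply it to exponentials of $g1\{|g|\le n^{1/4}\}$. The resulting Chernoff bound is that of an independent sample with $n$ replaced by $an$. Bernstein's bound completes the proof, because $n^{1/4}u=o(U)$ and $1/n=o(u)$. ∎

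Let $\bar x_w$, $\bar\varepsilon_w$, $\hat\Sigma$ and $\hat\sigma_\varepsilon^2$ be the $\hat w_t$-weighted means and covariances of $x$ and $\varepsilon$. Let $\zeta\in\mathbb R^p$ be the weighted covariance between $x$ and $\varepsilon$.

**Lemma 4.4.** *If $\lambda_n=o(\log n)$, then w.h.p.*
$$\max_{j,l}|(\hat\Sigma-I)_{jl}|+\|\bar x_w-\mu^{te}\|_\infty+|\bar\varepsilon_w|+|\hat\sigma_\varepsilon^2-\sigma^2|+\|\zeta\|_\infty\le Ct_n.\tag{4.4}$$
*Moreover, for fixed $u,\delta>0$ and any nonrandom index set $S$, w.h.p.*
$$\#\{j\in S:\zeta_j^2>2uV_n\log n/n\}\le n^\delta(1+n^{-u}\#S).\tag{4.5}$$

*Proof.* Take $z=1$. Since $\hat w\le v_1$, trimming is inactive on $\mathcal A$, and $\hat w_t=v_1(x_t)/\mathbb P_nv_1$. Under $\hat Q_1$ we have $\tilde x\sim N(0,aI)$. Since $Q_1\varepsilon=0$ and $Q_1[\varepsilon x]=0$, Lemma 4.2 gives
$$|\hat Q_1\varepsilon|+|\hat Q_1\varepsilon^2-\sigma^2|+\|\hat Q_1[\varepsilon\tilde x]\|_2=o_p(t_n).\tag{4.6}$$
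By (4.1), (4.2) and Lemma 4.2, w.h.p. all functions in Lemma 4.3 with $i=1$ satisfy $\hat Q_0g^2\le CV_n$. Also $\|\hat\mu_1-\mu^{te}\|_\infty\le Cc_n$ w.h.p. A union bound now gives (4.4), together with
$$\zeta_j=\mathbb P_n[v_1\varepsilon\tilde x_j]+O(t_n^2)\quad\text{uniformly in }j.\tag{4.7}$$

For (4.5) we need the exact variance. Under $\hat Q_2$, write $\tilde x_j=\sqrt aZ_j+a\hat\theta_j$. Bessel's inequality gives
$$\sum_j\{\hat Q_2[(Z_j^2-1)\varepsilon^2]\}^2\le2\hat Q_2\varepsilon^4\le C\quad\text{w.h.p.}$$
Also $\sum_j\hat\theta_j^2\le C\log n$. Thus, for all but $O(\log^3n)$ indices, both $|\hat Q_2[(Z_j^2-1)\varepsilon^2]|$ and $|\hat\theta_j|$ are at most $1/\log n$. Uniformly over those indices,
$$\hat Q_0[v_1^2\varepsilon^2\tilde x_j^2]=e^{\lambda_n}\{e^{\|\theta\|_2^2}Q_2\varepsilon^2+o_p(1)\}=e^{\lambda_n}\{Q_1[w\varepsilon^2]+o_p(1)\}\le(1+o_p(1))V_n.$$
Lemma 4.3, (4.6), (4.7) and Markov's inequality for the number of exceedances yield (4.5). ∎

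The last lemma supplies the least favourable misspecification.

**Lemma 4.5.** *Let $\lambda_n=o(\log n/\log\log n)$ and fix $\rho_0>0$. Suppose $\tau\in(0,1]$ satisfies $\rho_0^2/\tau=\rho_0^2+\lambda_n+o(1)$. There is a function $\phi$, with supremum norm and Lipschitz constant at most $n^{o(1)}$, such that*
$$E\phi(Z+\rho_0)=1,\qquad E\bar\phi(Z)^2=(1+o(1))e^{-\rho_0^2-\lambda_n},$$
*where $\bar\phi(u)=E\phi(\sqrt\tau u+\sqrt{1-\tau}Z)$.*

*Proof.* Choose integers $k$ with $1+\lambda_n\ll k\ll\log n/\log\log n$, and put
$$\phi_0=\sum_{j=0}^k\frac{(\rho_0/\tau)^j}{j!}\mathrm{He}_j.$$
The Hermite polynomials are orthogonal with $E\mathrm{He}_j(Z)^2=j!$. They satisfy $E\mathrm{He}_j(Z+\rho_0)=\rho_0^j$ and $\overline{\mathrm{He}_j}=\tau^{j/2}\mathrm{He}_j$. Therefore
$$E\phi_0(Z+\rho_0)=E\bar\phi_0(Z)^2=\sum_{j=0}^k\frac{(\rho_0^2/\tau)^j}{j!}=(1+o(1))e^{\rho_0^2+\lambda_n}.$$
Let $\phi_1$ be $\phi_0$ with its argument clipped to $[-\log n,\log n]$. Since $|\mathrm{He}_j(u)|\le(|u|+\sqrt j)^j$, the supremum norm and Lipschitz constant of $\phi_1$, and the Gaussian $L^4$ norm of $\phi_0$, are at most $(\log n)^{Ck}=n^{o(1)}$. By Cauchy–Schwarz, clipping changes both expectations by $o(1)$. Take $\phi=\phi_1/E\phi_1(Z+\rho_0)$. ∎

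### 4.2 Proof of Theorem 2.1

The signal will be multiplied by $\phi$ evaluated along the unknown direction of the shift. The inputs reveal this direction only partly, and the responses add almost nothing about it. The usable signal is thus governed by $\bar\phi$.

**Step I: the prior.** Fix $\rho_0\in(0,\rho)$ and $\epsilon\in(0,1/2)$. Split $x=(x',x'')$ into blocks of dimensions $p'=\lfloor p/\log^2n\rfloor$ and $d=p-p'$. The block $x'$ has mean zero in both domains. The block $x''$ has training mean $\mu$ and test mean $\mu+\theta$, where independently
$$\mu\sim N(0,n^{-1/2}I_d),\qquad \theta\sim N(0,\rho_0^2I_d/d).$$
Put
$$\nu^2=\frac1{N_1+\sqrt n}+\frac1{N_2},\qquad \tau=\frac{\rho_0^2}{\rho_0^2+d\nu^2}.$$
As $d\nu^2=\lambda_n+o(1)$, Lemma 4.5 provides a function $\phi$. Set
$$t_0=(1-\epsilon)e^{(\rho_0^2-\rho^2)/2}t_n,\qquad m=\lfloor(C_\xi t_0)^{2\kappa}/t_0^2\rfloor,\qquad q=\lfloor p'/m\rfloor.$$
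Then $m\asymp m_n$ and $\log q\sim L_n$. Form $m$ disjoint groups of $q$ coordinates in $x'$. Independently in each group, choose one coordinate uniformly and give it coefficient $t_0$. All other entries of $\beta$ are zero. Let
$$y=(\beta^\top x)H(x)+\sigma_0Z,\qquad H(x)=\phi\Big(\rho_0+\frac{\theta^\top(x''-\mu-\theta)}{\|\theta\|_2}\Big),$$
where $\sigma_0^2=\sigma^2-mt_0^2E\{\phi(Z+\rho_0)-1\}^2=\sigma^2-o(1)$.

Under the test law, $H$ has mean one and is independent of $x'$. Hence the best linear predictor is $\beta^\top x$, and $E\varepsilon^2=\sigma^2$. Given $x''$, the residual is centred normal with variance $\sigma^2+o(1)$, uniformly in $x''$. Since $Ee^{|Z|}<3$ and $\|\theta\|_2\to\rho_0$ in probability, (C2) and (C3) hold w.h.p. Lemma 4.1 gives (C4). The prior therefore gives probability $1-o(1)$ to $\mathcal P_n$.

**Step II: what the inputs reveal.** Let $X$ denote all observed inputs. In this step, sample means refer to the block $x''$. Gaussian conjugacy gives
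$$\theta\mid X\sim N\big(\tau\tilde\theta,(1-\tau)\rho_0^2I_d/d\big),\qquad \tilde\theta=\bar x^{te}-\frac{N_1}{N_1+\sqrt n}\bar x^{tr}.\tag{4.8}$$
The posterior variance per coordinate equals $\tau\nu^2$. Marginally, $\tilde\theta\sim N(0,\rho_0^2I_d/(\tau d))$, independently of the centred inputs $R_t=x_t''-\bar x^{tr}$. Define three vectors in $\mathbb R^n$ by
$$H_t=H(x_t),\qquad H_t^0=\phi(\theta^\top R_t/\rho_0),\qquad \bar H_t=E[H_t^0\mid X].$$
The arguments of $\phi$ in $H_t$ and $H_t^0$ have mean squared difference $O(1/d+1/n)$. As $d\ge\sqrt n$ for large $n$,
$$E\|H-H^0\|_2^2\le n^{1/2+o(1)}.\tag{4.9}$$

Given $X$, the variable $\theta^\top R_t/\rho_0$ is normal with mean $\tau\tilde\theta^\top R_t/\rho_0$ and variance $(1-\tau)\|R_t\|_2^2/d$. We may write
$$\tilde\theta^\top R_t/\|\tilde\theta\|_2=Z_t-N_1^{-1}\sum_{i\le N_1}Z_i.$$
Both $\sqrt\tau\|\tilde\theta\|_2/\rho_0$ and $\|R_t\|_2/\sqrt d$ have mean squared distance $O(n^{-1/2})$ from one. Hence $E\{\bar H_t-\bar\phi(Z_t)\}^2\le n^{-1/2+o(1)}$. Chebyshev's inequality and Lemma 4.5 now give
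$$\|\bar H\|_2^2=(1+o_p(1))\,ne^{-\rho_0^2-\lambda_n}.\tag{4.10}$$

**Step III: reduction to a linear model.** Write $\eta_t=\beta^\top x_t$ and $\mathbf y=(y_1,\dots,y_n)$. Let $P$ be the joint law of $(\beta,X,\mathbf y)$ under the prior. Let $\bar P$ have the same law of $(\beta,X)$, but with
$$y_t=\eta_t\bar H_t+\text{independent }N(0,\sigma_0^2)\text{ noise}.$$
Condition on $(\beta,X)$ throughout this step, and let $D$ be the Kullback–Leibler divergence of the first conditional law of $\mathbf y$ from the second. We claim that $D\le m$ w.h.p.

The first law is a Gaussian location mixture. The gradient of its log likelihood ratio against the second has coordinates $\eta_t(E[H_t\mid\mathbf y]-\bar H_t)/\sigma_0^2$. The logarithmic Sobolev inequality thus gives
$$D\le\frac{\|\eta\|_\infty^2}{2\sigma_0^2}E\big\|E[H\mid\mathbf y]-\bar H\big\|_2^2.\tag{4.11}$$

W.h.p., $\|\eta\|_\infty^2\le Cr_n\log n$, and the matrix with rows $R_1,\dots,R_n$ has squared operator norm at most $C(n+d)$. By (4.8) and Gaussian concentration, $u^\top H^0$ is then sub-Gaussian for every unit vector $u$, with variance proxy at most
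$$C\,\mathrm{Lip}(\phi)^2(n+d)\nu^2\le n^{o(1)}.$$
By the variational formula for entropy, a change of measure with divergence $K$ moves the mean of a variable with variance proxy $v$ by at most $\sqrt{2vK}$. Apply this to the posterior of $\theta$ given $\mathbf y$, take the supremum over $u$, and average over $\mathbf y$. With $I$ denoting mutual information,
$$E\big\|E[H^0\mid\mathbf y]-\bar H\big\|_2^2\le n^{o(1)}I(\theta;\mathbf y)\le n^{o(1)}\frac{\|\phi\|_\infty^2\|\eta\|_2^2}{2\sigma_0^2}\le n^{1+o(1)}r_n.$$
The middle inequality compares the law of $\mathbf y$ given $(\mu,\theta)$ with $N(0,\sigma_0^2I)$. Combining this with (4.9), Markov's inequality and (4.11), we obtain w.h.p.
$$D\le n^{o(1)}r_n(nr_n+n^{1/2})\le m\,n^{o(1)}(r_n+n^{-1/2})\le m.\tag{4.12}$$

**Step IV: the support cannot be found.** Under $\bar P$, the responses follow a linear model with observed design $W_{tj}=\bar H_tx'_{tj}$. Let $S$ be the support of $\beta$. The variables $x'_{tj}$ are independent of $(\bar H,S)$.

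For an $n\times m$ standard Gaussian matrix $G$, Gordon's bound states that $E\|AG\|_{op}\le\|A\|_F+\sqrt m\|A\|_{op}$ (Halko et al., 2011, Proposition 10.1). Together with Gaussian concentration and (4.10), it gives w.h.p.
$$t_0^2\|W_{\cdot,S}\|_{op}^2/\sigma_0^2\le2(1-\epsilon)\log q.\tag{4.13}$$
Let $\mathcal E$ be the event that $D\le m$ and (4.13) hold. It depends only on $(\beta,X)$.

For any estimator, let $\mathcal S=\{\|\hat\beta-\beta\|_2^2\le(1-\epsilon)mt_0^2\}$ and $\hat S=\{j:\hat\beta_j>\epsilon t_0/4\}$. On $\mathcal S$ we have $\|\hat\beta\|_2\le2\sqrt m\,t_0$. Each index of $S\setminus\hat S$ contributes at least $(1-\epsilon/2)t_0^2$ to the squared error. Hence, on $\mathcal S$,
$$\#\hat S\le64m/\epsilon^2,\qquad \#(\hat S\cap S)\ge l:=\lceil\epsilon m/2\rceil.$$

Fix a collection $A$ of $l$ groups, and let $S_A$ be the part of $S$ in these groups. Define $\bar P_A$ by removing their contribution from the responses. Under $\bar P_A$, the set $S_A$ is independent of the data. The arithmetic–geometric mean inequality gives
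$$\bar P_A(S_A\subset\hat S,\ \#\hat S\le64m/\epsilon^2)\le(C/q)^l.$$
Under $\bar P$ and given $(\beta,X)\in\mathcal E$, the variable $\log(d\bar P/d\bar P_A)$ has law $N(v/2,v)$, where $v\le2(1-\epsilon)l\log q$ by (4.13). It exceeds $(1-\epsilon/2)l\log q$ with probability at most $q^{-\epsilon^2l/16}$. Summing over $A$,
$$\bar P(\mathcal S\cap\mathcal E)\le2^m\{q^{-\epsilon^2l/16}+q^{(1-\epsilon/2)l}(C/q)^l\}\le e^{-cm\log n}.$$
By data processing and (4.12),
$$P(\mathcal S\mid\mathcal E)\le\frac{m+\log2}{\log\{1/\bar P(\mathcal S\mid\mathcal E)\}}\to0,$$
uniformly over estimators. Now $\mathcal L\ge\|\hat\beta-\beta\|_2^2$ and
$$mt_0^2\sim(1-\epsilon)^{2\kappa}e^{\kappa(\rho_0^2-\rho^2)}r_n.$$
Letting $\epsilon\downarrow0$ and $\rho_0\uparrow\rho$ proves the first assertion.

For known means, take $\mu=0$ and a fixed $\theta$ of norm $\rho_0$, and use $\tau=1$ and $0$ in place of $\lambda_n$. With $\bar H=H$, we have $P=\bar P$, and (4.10) follows from Chebyshev's inequality. Step IV applies unchanged. ∎

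### 4.3 Proofs of Theorems 2.2 and 2.3

Write either criterion as $\mathcal H_k=(1+\Pi_k)\hat\sigma^2(\hat J_k)$, and put
$$T=\sqrt s\,t_n,\qquad T_k^2=\sigma^2(\Pi_{k+1}-\Pi_k).$$
For (2.2), $T_k\sim T$. For (2.3), $T_k^2=2sV_n\log\{p/(k+1)\}/n$. In both cases, $T_k\asymp t_n$ and $\Pi_k=o(1)$ uniformly for $k\le K_n$. We work on the event (4.4).

**Step I: IWOGA nearly sorts the entries of $\gamma=\beta+\zeta$.** Let $M_k=\max_{j\notin\hat J_k}|\gamma_j|$, which is nonincreasing in $k$. For $J=\hat J_k$, let $\hat\beta(J)$ be the fitted vector padded with zeros. Put $\Delta=\beta-\hat\beta(J)$ and $e=(\hat\Sigma-I)\Delta$.

The weighted covariance between $x$ and the residual is $\zeta+\Delta+e$. Its $j$th entry is $\gamma_j+e_j$ for $j\notin J$, and the normal equations give
$$\Delta_J=-\zeta_J-e_J.\tag{4.14}$$
We have $\|e\|_\infty\le Ct_n\|\Delta\|_1$, $\|\beta_{J^c}\|_\infty\le M_k+Ct_n$, and $K_nt_n\to0$. Lemma 4.1 and (4.14) therefore give $\|\Delta\|_1\le C$ and
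$$\|\Delta\|_1\le C\{K_nt_n+(M_k+t_n)^{2\kappa-1}\}.$$
Since $t_n(M_k+t_n)^{2\kappa-2}\le t_n^{2\kappa-1}\to0$, it follows that, uniformly in $k$,
$$\|e\|_\infty\le Ct_n\|\Delta\|_1=o(M_k+t_n).\tag{4.15}$$

Every principal submatrix of $\hat\Sigma$ of order at most $K_n+1$ has eigenvalues $1+o(1)$. Hence the next selected index satisfies $|\gamma_j|=M_k+o(M_k+t_n)$, and adding it lowers $\hat\sigma^2$ by $M_k^2+o(M_k^2+t_n^2)$. Also
$$\hat\sigma^2(J)=\hat\sigma_\varepsilon^2+2\Delta^\top\zeta+\Delta^\top\hat\Sigma\Delta=\sigma^2+O(t_n+\|\Delta\|_1).$$
Consequently,
$$\mathcal H_{k+1}-\mathcal H_k=T_k^2-M_k^2+o(M_k^2+t_n^2).\tag{4.16}$$
The loss of the fit is
$$\mathcal L=\|\Delta\|_2^2+\{\bar\varepsilon_w+\Delta^\top(\bar x_w-\mu^{te})\}^2=\|\beta_{J^c}\|_2^2+\|\zeta_J+e_J\|_2^2+O(t_n^2).\tag{4.17}$$

Comparing $\hat k$ with its neighbours in (4.16) gives two facts:

- **(a)** If $\hat k>1$, every selected index has $|\gamma_j|\ge(1-o(1))T_{\hat k-1}$.
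- **(b)** If $\hat k<K_n$, then $M_{\hat k}\le(1+o(1))T_{\hat k}$.

**Step II: the selected model when $s>1$.** First, for every fixed $\delta'>0$, w.h.p.
$$\hat k\le m_nn^{\delta'}.\tag{4.18}$$
To see this, fix $s'\in(1,s)$. Suppose $n^u\le\hat k\le n^{u+\iota}$, where $1-\kappa+\delta'/2\le u\le1/2$ and $\iota>0$ is sufficiently small. For either criterion, (a) implies that each selected index satisfies
$$|\beta_j|>ct_n\qquad\text{or}\qquad\zeta_j^2>2s'(\omega-u)V_n\log n/n.$$
There are $O(m_n)=o(n^u)$ indices of the first kind by Lemma 4.1. There are $o(n^u)$ of the second kind by (4.5), since $\omega-s'(\omega-u)<u$. This contradicts $\hat k\ge n^u$. Finitely many values of $u$ cover the required range, which proves (4.18). In particular, $\hat k<K_n$, so $M_{\hat k}\le Ct_n$ by (b).

We next claim that, for every fixed $\delta>0$, w.h.p. all but $o(m_n)$ indices satisfy
$$j\in\hat J_{\hat k}\Rightarrow|\gamma_j|\ge(1-\delta)T,\qquad j\notin\hat J_{\hat k}\Rightarrow|\gamma_j|\le(1+\delta)T.\tag{4.19}$$
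Choose $\delta'$ so small that $T_k\ge(1-\delta/2)T$ for $k\le m_nn^{\delta'}$, and $T_k\le(1+\delta/2)T$ for $k\ge k_0:=\lceil m_nn^{-\delta'}\rceil$. The first implication follows from (a) and (4.18).

If $l\le m_n$ indices violate the second, then $M_k>(1+\delta)T$ during the $l$ steps following $\hat k$. These steps lie below $K_n$ by (4.18). Thus (4.16) gives
$$0\le\mathcal H_{\hat k+l}-\mathcal H_{\hat k}\le Ck_0t_n^2-c(l-k_0)t_n^2.$$
Hence $l\le Ck_0=o(m_n)$, proving the claim.

**Step III: the error when $s>1$.** Take $\delta\in(0,1/2)$ with $(1-2\delta)^2s>1$. Let $S=\{j:|\beta_j|>\delta T\}$, so that $\#S\le Cm_n$. Let $B$ consist of the exceptions to (4.19), all indices with $|\zeta_j|\ge(1-2\delta)T$, and all $j\in S$ with $|\zeta_j|\ge\delta T$. By (4.5), $\#B=o(m_n)$ w.h.p.

We have $\hat J_{\hat k}\subset S\cup B$. Applying (4.5) to $S$ with arbitrarily small $u$, and using (4.4), gives $\|\zeta_S\|_2^2=o_p(r_n)$. Together with (4.15), this shows that the term $\|\zeta_J+e_J\|_2^2$ in (4.17) is $o_p(r_n)$.

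Unselected indices outside $B$ have $|\beta_j|\le(1+2\delta)T$, and those in $B$ have $|\beta_j|\le Ct_n$. Lemma 4.1 yields
$$\mathcal L\le(1+2\delta)^{2\kappa}s^\kappa r_n+o_p(r_n).$$

For the reverse bound, take independent Gaussian errors. Let $\beta$ have $\lfloor(C_\xi t)^{2\kappa}/t^2\rfloor$ entries equal to $t=(1-2\delta)T$ and the rest zero. By (4.19) and (4.5), only $o_p(m_n)$ of them are selected. Hence
$$\mathcal L\ge(1-2\delta)^{2\kappa}s^\kappa r_n-o_p(r_n).$$
Since $\delta$ is arbitrary, Theorems 2.2(i) and 2.3 follow.

**Step IV: the case $s<1$.** Take $\|\theta\|_2=\rho$ and let $y\sim N(0,\sigma^2)$ be independent of $x$. Then $\beta=0$ and
$$\gamma=\zeta=\sum_{t\le n}\pi_t(x_t-\bar x^{tr}),\qquad \pi_t=\hat w_t(\varepsilon_t-\bar\varepsilon_w)/n,\qquad \sum_t\pi_t=0.$$
By (4.1), (4.2) and Lemma 4.3, $\|\pi\|_2^2=(1+o_p(1))V_n/n$.

Condition on the sample means, the responses, and the projections of the inputs on $\hat\theta$. This fixes $\pi$, and the component of $\zeta$ orthogonal to $\hat\theta$ is isotropic normal with variance $\|\pi\|_2^2$. Given the inputs instead, the component along $\hat\theta$ is centred normal with variance at most $n^{-1+o(1)}$ w.h.p. Thus $\zeta$ differs from $\|\pi\|_2(Z_1,\dots,Z_p)$ by a vector of norm at most $n^{-1/2+o(1)}$ w.h.p. At most $n^{o(1)}$ entries of that vector exceed $\delta T$ in modulus.

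Choose $\delta>0$ and $s'$ with $(1+2\delta)^2s<s'<1$. By binomial concentration, w.h.p. at least
$$pe^{-s'L_n}/\log n\ge m_nn^c$$
of the $Z_j^2$ exceed $2s'L_n$. Hence at least $m_nn^c/2$ indices have $|\gamma_j|>(1+\delta)T$. By (b), $\hat k\ge\min\{K_n,m_nn^c/2\}$. By (a), (4.15) and (4.17), every selected index contributes at least $T^2/4$ to the loss. Since $K_n/m_n$ also grows polynomially, Theorem 2.2(ii) follows. ∎

### 4.4 Proof of Theorem 3.1

Put $k=\lceil2\log n/\log\log n\rceil=o(\lambda_n)$, $z_*=(k/\lambda_n)^{1/2}$, and $z_i=iz_*/k$ for $0\le i\le k$. Let $\ell_i$ be the Lagrange coefficients that extrapolate from these nodes to $z=1$. Then
$$\sum_{i=0}^k|\ell_i|\le\sum_{i=0}^k\frac{(k/z_*)^k}{i!(k-i)!}\le(2e/z_*)^k.$$
Define
$$\Psi(z)=\big(Q_zy,\ Q_z[y(x-\mu_z)]\big),\qquad \hat\Psi(z)=\big(\mathbb P_n[v_zy],\ \mathbb P_n[v_zy(x-\hat\mu_z)]\big).$$
Note that $\Psi(1)=(Q_1y,\beta)$.

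By (4.3) with $a=1$, every coordinate of $\Psi^{(k+1)}$ is bounded on $[0,1]$ by $C\rho^{k+1}\sqrt{(k+2)!}$. The interpolation remainder formula gives
$$\Big\|\sum_i\ell_i\Psi(z_i)-\Psi(1)\Big\|_\infty\le\frac{C\rho^{k+1}\sqrt{(k+2)!}}{(k+1)!}\le n^{-1/2}$$
for large $n$.

W.h.p., $z_i^2\|\hat\theta\|_2^2\le2k$ for all $i$. By (4.1) and Lemma 4.2, the functions averaged in $\hat\Psi(z_i)$ then have $\hat Q_0$-second moments at most $Ce^{2k}$. Since $z_i^2\lambda_n\le k=o(\log n)$, Lemmas 4.2 and 4.3 and a union bound give
$$\max_i\|\hat\Psi(z_i)-\Psi(z_i)\|_\infty\le Ce^kc_n\quad\text{w.h.p.}$$
Therefore $(\tilde\mu_y,\tilde\beta)=\sum_i\ell_i\hat\Psi(z_i)$ satisfies, w.h.p.,
$$\|(\tilde\mu_y,\tilde\beta)-\Psi(1)\|_\infty\le u_n:=(20/z_*)^kc_n=c_ne^{o(\lambda_n)}.$$

Set $\hat\beta_j=\tilde\beta_j1\{|\tilde\beta_j|>2u_n\}$ and $\hat\alpha=\tilde\mu_y-\hat\beta^\top\bar x^{te}$. Retained coordinates have $|\beta_j|>u_n$, and discarded ones have $|\beta_j|\le3u_n$. Lemma 4.1 gives $\|\hat\beta-\beta\|_2^2\le Cu_n^{2\kappa}$ and $\|\hat\beta\|_1\le C$. Finally, w.h.p.,
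$$\mathcal L=\|\hat\beta-\beta\|_2^2+\{\tilde\mu_y-Q_1y+\hat\beta^\top(\mu^{te}-\bar x^{te})\}^2\le Cu_n^{2\kappa}+C(u_n+c_n)^2\le c_n^{2\kappa}e^{o(\lambda_n)}.\qquad∎$$

## References

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics* 34, 584–653.

Adil, D. and Błasiok, J. (2025). Efficient and provable algorithms for covariate shift. arXiv:2502.15372.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields* 138, 33–73.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cao, Y.-S., Imori, S. and Ing, C.-K. (2025). High-dimensional importance-weighted information criteria: theory and optimality. arXiv:2505.06531.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280, 643–689.

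Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89, 1314–1328.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99, 277–303.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53, 217–288.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71, 1161–1189.

Imori, S. and Ing, C.-K. (2025). Prediction and variable selection in high-dimensional misspecified regression models under covariate shift. Manuscript, as described in Cao et al. (2025).

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Annals of Statistics* 48, 1959–1980.

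Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference* 90, 227–244.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics* 44, 1038–1068.

Yadlowsky, S. (2022). Explaining practical differences between treatment effect estimators with high dimensional asymptotics. arXiv:2203.12538.
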